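\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\cC{\mathcal{C}}
\def\bP{\bar\Phi}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\title{The Limits of Power in Gaussian Rank Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent Gaussians with known variances, the rank verification tests of Goldwasser, Fithian and Hooker compare the smallest relevant pairwise $Z$-statistic with $z_{\alpha/2}$. This work asks how much better any level-$\alpha$ procedure can do. For $\alpha<1/4$ and $0\le c<\sqrt2\,z_{\sqrt\alpha}$, every such procedure has type II error at least a constant times that of their test run with critical value $c$. The constant depends only on $\alpha$ and $c$. The bound holds in every dimension, at all means and variances, and covers the winner, the top-$K$ set and the ordered ranking. For $\alpha\le0.08$ we show that the threshold $\sqrt2\,z_{\sqrt\alpha}$ is sharp. At $\alpha=0.05$ it equals $1.07$, well below even the one-sided value $1.64$. The matching test, built for equal variances, exploits near ties behind the winner. It also attains the limiting minimax power as the dimension grows, at signal strengths where that power is at least $\sqrt\alpha$. For top-$K$ sets at $\alpha=0.05$, we give an example in which its power tends to one while that of the existing test tends to zero, under the same conditional error guarantee.
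\end{abstract}

\section{Introduction}

Leaderboards, surveys and multi-arm trials all produce rankings from noisy estimates. Rank verification asks which parts of such a ranking can be trusted. When verification fails, the analyst would like to know whether the data were uninformative or whether a better test would have succeeded. Answering this requires a lower bound that applies to every test.

Formally, we observe independent $X_j\sim\cN(\mu_j,\sigma_j^2)$ for $j\in[d]$, with known $\sigma_j>0$. The variable with the largest observation is the ``winner,'' and the one with the largest mean is the ``best.'' Order statistics are written $X_{(1)}>\dots>X_{(d)}$. Let $\phi$ and $\Phi$ be the standard normal density and CDF, let $\bP=1-\Phi$ and $z_q=\bP^{-1}(q)$, and put
$$T_{ij}=\frac{X_i-X_j}{s_{ij}},\qquad s_{ij}^2=\sigma_i^2+\sigma_j^2.$$

With equal variances, \citet{GM} showed that a two-sided comparison of the top two observations verifies the winner. \citet{HF} extended this to a class of exponential families. \citet{GFH} treated unequal variances, giving tests for the winner, the ordered top $K$ and the top-$K$ set. \citet[Theorem 1 and Corollary 1]{Sood}, who allows general covariances, showed that in the independent case this approach has a simple form: it verifies a claim exactly when $T_{ij}\ge z_{\alpha/2}$ for every comparison $\mu_i>\mu_j$ that the claim makes. We call this the \emph{min test}. \citet{GFH} leave its power as an open question, especially for growing $d$.

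Existing optimality results do not settle the matter. \citet{Sood} shows that the min test dominates simultaneous inference, and that its level is exhausted when two means tie and the rest are far away. Tests based on a minimum are classically optimal among monotone tests \citep{Lehmann,LM}, and non-monotone tests can improve on them \citep{Gutmann,Berger}. In the two-dimensional illustration of \citet{WO}, the gain is confined to alternatives with power around $\alpha$ or less. For bandits, \citet{SJR} and \citet{CLQ} bound sample sizes from below at each instance, up to constant factors. \citet{KR} obtain locally minimax separation rates for confidence sets for the best, and \citet{JZ} study first-order asymptotics of selection. These rate results are too coarse to distinguish one critical value from another.

A simple example suggests that there is room to improve. Let all variances be one. Suppose the winner leads by $t$, and that behind it is a dense crowd of observations whose upper edge is at $w$. If the winner is not the best, two independent accidents have occurred: the winner landed above $w+t$, and a variable with a higher mean landed below $w$. For a fixed pair this has probability at most $\bP(t/2)^2$. A lead of $2z_{\sqrt\alpha}$ should therefore suffice, which on the scale of $T_{ij}$ is
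$$c_\alpha=\sqrt2\,z_{\sqrt\alpha}.$$

We show that this example marks the limit. Section~\ref{sec:lower} proves that, at any means and variances, no valid procedure reduces the type II error by more than a constant factor relative to the min test with critical value $c\in[0,c_\alpha)$. Section~\ref{sec:upper} turns the example into a test with finite-sample guarantees for equal variances. For $\alpha\le0.08$ it shows that $c_\alpha$ is sharp, and gives the limiting minimax power outside a low-power range. Section~\ref{sec:topk} treats sets and ordered rankings, and Section~\ref{sec:numbers} evaluates the constants.

\section{Limits on Verifying the Winner}\label{sec:lower}

We first fix the class of competing procedures and state the bound. Three lemmas then prove it, in a form that also serves for the top $K$.

\subsection{Theorem Statement}

A \emph{claim} is a nonempty set $\cC$ of pairs $(i,j)$ with $i\ne j$, each asserting that $i$ ranks above $j$. The claim that $1$ is best is $\{(1,j):j>1\}$. The claim that $S$ is the top-$K$ set is $S\times S^c$. The claim that the ranking begins $1,\dots,K$ is $\{(i,j):i\le K,\ j>i\}$. Write
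$$G=\min_{(i,j)\in\cC}T_{ij}.$$
The min test with critical value $c$ fails to verify $\cC$ with probability $\P_\mu(G\le c)$.

A \emph{procedure} is any rule, possibly randomized, that announces a claim or abstains. We consider two guarantees.
\begin{itemize}
\item It is \emph{valid at level $\alpha$} if, at every mean vector $\nu$, it announces a claim containing a pair with $\nu_i<\nu_j$ with probability at most $\alpha$.
\item A procedure for the winner or the top-$K$ set is \emph{selective at level $\alpha$} if it announces only the observed top set, and if, given that this set is $S$, it does so with probability at most $\alpha$ whenever $\nu_i\le\nu_j$ for some $i\in S$, $j\notin S$.
\end{itemize}
The second guarantee implies the first. The min test with critical value $z_{\alpha/2}$ has both \citep{GFH,Sood}.

Let $\psi(x)$ be the probability that a procedure announces $\cC$, or a claim containing it, on data $x$. Our lower bounds use only that
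\begin{equation}\label{eq:size}
\E_\nu\psi\le a\quad\text{whenever }\nu_i\le\nu_j\text{ for some }(i,j)\in\cC.
\end{equation}
A valid procedure satisfies this with $a=\alpha$, by continuity in $\nu$. A selective procedure satisfies it with $a=\alpha/2$, since $S$ is observed on top with probability at most $\P_\nu(X_i>X_j)\le1/2$.

\begin{theorem}\label{thm:winner}
Let $\cC$ be the claim that $1$ is best, and let $\psi$ satisfy \eqref{eq:size} with $0<a<1/4$. For $0\le c<c_a$, put
\begin{equation}\label{eq:r}
r=\frac{a}{\bP(c/\sqrt2)^2}<1.
\end{equation}
Then for every $d\ge2$, all variances and every $\mu\in\R^d$,
$$\E_\mu[1-\psi]\ \ge\ (1-r+r\log r)\,\P_\mu(G\le c).$$
\end{theorem}

The factor $1-r+r\log r$ is positive on $(0,1)$ and tends to one as $r\to0$. The competitor need not be monotone, symmetric or translation invariant. It may even be designed for the particular $\mu$ at which it is evaluated.

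\subsection{Proof of Theorem \ref{thm:winner}}

Fix $\mu$. Probabilities without a subscript are taken under $\mu$, and $Z,Z'$ denote independent standard normals. In the three lemmas, $[d]$ is partitioned into $I$ and $J$, the claim is any $\cC\subseteq I\times J$, and $\psi$ satisfies \eqref{eq:size}.

The first step makes $\psi$ monotone. We rearrange one coordinate at a time, a continuous version of the shifting technique from combinatorics \citep{Kleitman}. The result need not be a valid test, but it remains valid on the part of the null that we need.

\begin{lemma}\label{lem:rearrange}
There is a function $\psi^*:\R^d\to[0,1]$, nondecreasing in the coordinates in $I$ and nonincreasing in those in $J$, such that $\E\psi^*=\E\psi$ and
$$\E_\nu\psi^*\le\E_\nu\psi\quad\text{whenever }\nu_i\le\mu_i\text{ for all }i\in I\text{ and }\nu_j\ge\mu_j\text{ for all }j\in J.$$
\end{lemma}

\begin{proof}
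Use the coordinates $u_i=\Phi((x_i-\mu_i)/\sigma_i)$ on $I$ and $u_j=\bP((x_j-\mu_j)/\sigma_j)$ on $J$. Under $\mu$ they are independent uniforms. Under any $\nu$ in the statement, their density is $\prod_k w_k(u_k)$ with every $w_k$ nonincreasing.

For $f:(0,1)^d\to[0,1]$, let
$$R_kf(u)=\inf\big\{y\in[0,1]:\ \mathrm{Leb}\{v:f(v,u_{-k})\le y\}\ge u_k\big\}$$
be its nondecreasing rearrangement in coordinate $k$. This function is measurable and has the same integral as $f$. The operator $R_k$ preserves pointwise order, so it preserves monotonicity in the other coordinates. Finally, $\int_0^sR_kf\,du_k\le\int_0^sf\,du_k$ for all $s$, and hence $\int(R_kf)w_k\,du_k\le\int fw_k\,du_k$. Take $\psi^*=R_d\cdots R_1\psi$.
\end{proof}

Call an event \emph{$(i,j)$-narrow} if it depends only on $(X_i,X_j)$, is contained in $\{T_{ij}\le c\}$, and continues to hold when $X_i$ decreases or $X_j$ increases. The event $\{T_{ij}\le c\}$ is itself narrow. The next lemma is the converse of the two-accident calculation in the introduction.

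\begin{lemma}\label{lem:local}
If $(i,j)\in\cC$ and $A$ is $(i,j)$-narrow, then $\E[\psi^*\one_A]\le r\,\P(A)$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the standard normal law. For $u\ge0$ and a bounded nondecreasing $f\ge0$, define
$$L_uf(y)=\E f\big(\min(y-u,0)+Z\big).$$
We claim that for every $b\in(-\infty,\infty]$,
\begin{equation}\label{eq:oned}
\int_{-\infty}^bL_uf\,d\gamma\ \ge\ \bP(u)\int_{-\infty}^bf\,d\gamma.
\end{equation}
For $y\le u$, restricting to $Z\ge u$ gives $L_uf(y)\ge\bP(u)f(y)$. For $y>u$, we have $L_uf(y)=\int f\,d\gamma$. If $b>u$, the $\gamma$-average of $f$ over $(u,b)$ is at most its average over $(u,\infty)$, which is at most $\int f\,d\gamma/\bP(u)$. Adding the two ranges proves \eqref{eq:oned}.

Now write $x_i=\mu_i+\sigma_iy$ and $x_j=\mu_j-\sigma_jz$. Let $g(y,z)$ be $\psi^*$ with the other coordinates integrated out under $\mu$. It is nondecreasing in both arguments. Put $u=c\sigma_i/s_{ij}$ and $v=c\sigma_j/s_{ij}$. Given a point $(y,z)\in A$, let $\nu$ agree with $\mu$ except that
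$$\nu_i=\mu_i+\sigma_i\min(y-u,0),\qquad\nu_j=\mu_j-\sigma_j\min(z-v,0).$$
Then $\nu_i-\nu_j\le x_i-x_j-cs_{ij}\le0$. Both Lemma~\ref{lem:rearrange} and \eqref{eq:size} apply, so
$$(L_u\otimes L_v)g(y,z)=\E_\nu\psi^*\le a\qquad\text{for all }(y,z)\in A.$$
In these coordinates every section of $A$ is a lower half-line, possibly empty or all of $\R$. The operators preserve monotonicity. Integrating over $A$ and applying \eqref{eq:oned} in each variable therefore gives
$$a\,\P(A)\ \ge\ \bP(u)\bP(v)\,\E[\psi^*\one_A].$$
Since $u^2+v^2=c^2$, we have $\bP(u)\bP(v)\ge\bP(c/\sqrt2)^2$ (Appendix~\ref{apx:facts}).
\end{proof}

Summing Lemma~\ref{lem:local} over all pairs would lose a factor that grows with $d$. To avoid this we first shrink the events. Similar truncations of conditional means are standard for $U$-statistics \citep{GLZ}.

\begin{lemma}\label{lem:prune}
Let $A_{ij}$ be $(i,j)$-narrow for each $(i,j)\in\cC$, and let $\ell>0$. There are $(i,j)$-narrow events $A'_{ij}\subseteq A_{ij}$ with
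$$\sum_j\P(A'_{ij}\mid X_i)\le\ell\quad\text{for all }i\in I,\qquad\P\Big(\bigcup A'_{ij}\Big)\ge(1-e^{-\ell})\,\P\Big(\bigcup A_{ij}\Big).$$
The same holds with the roles of $I$ and $J$ exchanged.
\end{lemma}

\begin{proof}
Fix $i$. Each $\pi_j(x)=\P(A_{ij}\mid X_i=x)$ is nonincreasing in $x$. Call $x$ heavy if $\sum_j\pi_j(x)>\ell$, and light otherwise. If no $x$ is heavy, leave the events for this $i$ unchanged.

Otherwise let $\pi_j^+$ be the infimum of $\pi_j$ over heavy points. Let $\pi_j^-$ be its supremum over light points, or zero if there are none. Monotonicity gives $\pi^-_j\le\pi^+_j$ and $\sum_j\pi_j^-\le\ell\le\sum_j\pi_j^+$. Some convex combination $\pi^*$ of the two vectors thus sums to $\ell$. Set
$$A'_{ij}=A_{ij}\cap\big\{\bP((X_j-\mu_j)/\sigma_j)\le\pi_j^*\big\}.$$
Given $X_i=x$, this is an intersection of two upper half-lines for $X_j$. Its probability is $\min(\pi_j(x),\pi_j^*)$, which equals $\pi_j(x)$ at light points and $\pi_j^*$ at heavy ones. This proves the first assertion.

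For the second, condition on $(X_i)_{i\in I}$. If every $X_i$ is light, the two unions agree almost surely. If some $X_i$ is heavy, its events $A'_{ij}$ are conditionally independent with total probability $\ell$. At least one then occurs with probability $1-e^{-\ell}$ or more. Negating the data exchanges $I$ and $J$.
\end{proof}

To prove the theorem, take $I=\{1\}$ and $\ell=\log(1/r)$. Apply Lemma~\ref{lem:prune} to the events $\{T_{1j}\le c\}$, and let $N$ count how many of the resulting events occur. Then $\P(N\ge1)\ge(1-r)\P(G\le c)$, and $\Lambda=\E[N\mid X_1]$ is at most $\ell$. Conditional independence and concavity give
$$\P(N\ge1)\ \ge\ \E[1-e^{-\Lambda}]\ \ge\ \frac{1-r}{\ell}\,\E N.$$
Pointwise, $1-\psi^*\ge\one\{N\ge1\}-\psi^*N$. By Lemmas~\ref{lem:rearrange} and~\ref{lem:local},
$$\E[1-\psi]\ \ge\ \P(N\ge1)-r\,\E N\ \ge\ \Big(1-\frac{r\ell}{1-r}\Big)\P(N\ge1)\ \ge\ (1-r-r\ell)\,\P(G\le c).$$
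\hfill$\square$

\paragraph{Commentary.}
The bound can also be read in terms of sample size. At small levels, a vanishing proportion of extra data lets the min test catch up with any competitor that has power at least one half. This holds uniformly in $d$, $\mu$ and the variances.

\begin{corollary}\label{cor:efficiency}
For $\alpha<1/40$, let $\rho=\{1+(z_{\alpha/2}-c_{10\alpha}+0.68)/z_\alpha\}^2$. Suppose a valid level-$\alpha$ procedure verifies the best with probability $1-\beta\ge1/2$ at $\mu$, and the best is unique. Once all variances are divided by $\rho$, the min test with critical value $z_{\alpha/2}$ has power at least $1-\beta$ at $\mu$. Moreover, $\rho\to1$ as $\alpha\to0$.
\end{corollary}

\begin{proof}
Let $1$ be the best. Theorem~\ref{thm:winner} with $r=1/10$ gives $\P(G\le c_{10\alpha})\le3\beta/2$. The statistic $G$ is $1$-Lipschitz in the standardized noise, so Gaussian isoperimetry \citep{Borell} gives $\Phi^{-1}(\P(G\le c))\ge\Phi^{-1}(\P(G\le c-s))+s$ for $s\ge0$. For $x\le0$ we have $\Phi(x+0.68)/\Phi(x)\ge2\Phi(0.68)>3/2$. Hence $\P(G\le c_{10\alpha}-0.68)\le\beta$.

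Let $\delta_j=(\mu_1-\mu_j)/s_{1j}$. The Neyman--Pearson lemma bounds the competitor's power by $\Phi(\delta_j-z_\alpha)$, so every $\delta_j\ge z_\alpha$. Dividing the variances by $\rho$ adds $(\sqrt\rho-1)\delta_j$ to $T_{1j}$. It therefore raises $G$ by at least $z_{\alpha/2}-c_{10\alpha}+0.68$, as required. The limit follows from $z_q\sim\sqrt{2\log(1/q)}$.
\end{proof}

\section{Attaining the Limit}\label{sec:upper}

In this section all variances equal one. We define a test that detects a crowd, establish its level, and then compute its power.

\subsection{The Crowd Test}

\noindent\textbf{Procedure (crowd test).} Fix $t>0$ and an integer $M\ge2$ with $K+M\le d$. Put $\eps=1/M$ and $D=X_{(K)}-X_{(K+1)}$. Announce the observed top-$K$ set if
$$\text{(i) }\ D>M,\qquad\text{or}\qquad\text{(ii) }\ D>t+\eps\ \text{ and }\ X_{(K+1)}-X_{(K+M)}\le\eps.$$

Its error rates are described by three functions:
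$$H_0(t)=\max_w\Phi(w)\bP(w+t)=\bP(t/2)^2,\qquad H_1(t)=\max_w\frac{2\Phi(w)\bP(w+t)}{1-\Phi(w)^2},\qquad H_2(t)=\frac{2H_0(t)}{1-2H_0(t)}.$$
Each is continuous and strictly decreasing on $t>0$. For $\alpha<1/4$, each equation $H_k(t)=\alpha$ has a unique root $t_k$ (Appendix~\ref{apx:facts}). In particular,
$$t_0=2z_{\sqrt\alpha}=\sqrt2\,c_\alpha,\qquad t_2=2z_{\sqrt{\alpha/(2+2\alpha)}}.$$

\begin{theorem}\label{thm:level}
With unit variances and any $d\ge K+M$, the crowd test is
\begin{enumerate}
\item[(a)] valid at level $H_0(t)+5/M$, if $K=1$ and $t\ge1.1$;
\item[(b)] selective at level $H_1(t)+1/M$, if $K=1$;
\item[(c)] selective at level $H_2(t)+1/M$, for every $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clause (i) is a min test, selective at level $2\bP(M/\sqrt2)\le e^{-M^2/4}\le1/M$. It remains to bound the errors from clause (ii). We use the normal hazard $\lambda=\phi/\bP$, which is increasing and convex, and
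$$Q(w)=\frac{\bP(w)}{\bP(w+t)}=\exp\int_w^{w+t}\lambda(x)\,dx,$$
which is consequently increasing and log-convex.

\emph{Part (a).} Translate the means so that $\nu_{j^*}=\max_k\nu_k=0$. Choose $b$ so that the expected number of observations above $b$ is $M/2+1$. The variance of this count is at most $M$. By Chebyshev's inequality, the count lies in $[2,M]$ except with probability at most $4/M$. When it does, $X_{(M+1)}\le b<X_{(2)}$. With $w=b+\eps$, clause (ii) then forces $X_{(2)}\le w$ and $X_{(1)}>w+t$.

Let $p_i=\P_\nu(X_i>w)\le\bP(w)$. Since $\nu_i\le0$, we have $\P_\nu(X_i>w+t)=p_i/Q(w-\nu_i)\le p_i/Q(w)$. The probability that some $i\ne j^*$ exceeds $w+t$ while all others are at most $w$ is thus bounded by
\begin{equation}\label{eq:one}
\frac{\Phi(w)}{Q(w)}\sum_{i\ne j^*}p_i\prod_{k\ne i,j^*}(1-p_k)\ \le\ \frac{\Phi(w)}{Q(w)}\max\{\bP(w),\tfrac12\}.
\end{equation}
The last step bounds the chance of exactly one success in independent trials (Appendix~\ref{apx:facts}).

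For $w\le0$, the right side of \eqref{eq:one} is $\Phi(w)\bP(w+t)\le H_0(t)$. For $w\ge0$, its logarithmic derivative is
$$\lambda(-w)+\lambda(w)-\lambda(w+t)\ \le\ 2\lambda(0)-\lambda(t)\ <\ 0,$$
because $2\lambda(0)<1.6<\lambda(1.1)$. So it is at most $H_0(t)$ there too.

\emph{Parts (b) and (c).} Fix a set $S$ of size $K$, with $i\in S$ and $j\notin S$, and translate so that $0=\nu_i\le\nu_j$. Condition on all observations other than $X_i$ and $X_j$. Let $y$ be the largest of these outside $S$, and let $u$ be the smallest inside $S$, with $u=\infty$ if $K=1$. Put $w=y+\eps$.

If clause (ii) announces $S$, then $X_{(K+2)}\le y\le X_{(K+1)}$. It follows that $X_j\le w$ and $\min(X_i,u)>w+t$. We may therefore assume $u>w+t$, and the announcement has conditional probability at most $\bP(w+t)\Phi(w-\nu_j)$. On the other hand, $S$ is the observed top set whenever $X_i>w$ and $X_j<\min(X_i,u)$. The ratio of the announcement probability to the selection probability is at most
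\begin{equation}\label{eq:ratio}
\frac{\bP(w+t)\Phi(w-\nu_j)}{\int_w^\infty\phi(x)\Phi(\min(x,u)-\nu_j)\,dx}\ \le\ \frac{\bP(w+t)\Phi(w)}{\int_w^\infty\phi(x)\Phi(\min(x,u))\,dx}\ =\ \frac{2\Phi(w)\bP(w+t)}{1-\Phi(w)^2-\bP(u)^2}.
\end{equation}
Here we used that $\Phi(x-\nu_j)/\Phi(w-\nu_j)$ is nondecreasing in $\nu_j$ for $x\ge w$.

When $u=\infty$, \eqref{eq:ratio} is at most $H_1(t)$. In general, replacing $u$ by $w+t$ increases its right side. With $P(w)=Q(-t-w)=\Phi(w+t)/\Phi(w)$, the reciprocal of the resulting expression is
$$\tfrac12\{P(w)Q(w)+P(w)+Q(w)-1\}.$$
This is convex in $w$ and symmetric about $-t/2$. Its minimum is its value there, $1/H_2(t)$. Both bounds are uniform in the conditioned observations, so integrating them out completes the proof.
\end{proof}

\subsection{Power as $d$ Grows}

Let $b_d=z_{1/d}\sim\sqrt{2\log d}$. Recall that for fixed $M$, each of the $M$ largest of $d$ independent standard normals is $b_d+o_{\P}(1)$. Let $\Theta_d(\theta)$ consist of the mean vectors whose largest entry exceeds all others by at least $b_d+\theta$. The \emph{minimax power} of a class of procedures is the supremum, over the class, of the infimum over $\Theta_d(\theta)$ of the probability of verifying the best.

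\begin{theorem}\label{thm:minimax}
Assume unit variances. Fix $0<\alpha\le0.08$ and $\theta\in\R$, and let $d\to\infty$.
\begin{enumerate}
\item[(a)] If $\theta\ge t_0/2$, the minimax power of valid level-$\alpha$ procedures tends to $\Phi(\theta-t_0)=\Phi(\theta-2z_{\sqrt\alpha})$.
\item[(b)] If $\theta\ge t_1/2$, the minimax power of selective level-$\alpha$ procedures tends to $\Phi(\theta-t_1)$.
\item[(c)] The worst-case power of the min test with critical value $z_{\alpha/2}$ tends to $\Phi(\theta-\sqrt2\,z_{\alpha/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The min test is monotone, so its worst case is $\mu^\circ=(b_d+\theta,0,\dots,0)$. There $\sqrt2\,G$ converges in distribution to $\theta+Z$, which proves (c). We treat (a) and (b) together, as $k=0$ and $k=1$.

\emph{Attainment.} Take $t>t_k$, noting that $t_0>1.1$. For all large $M$, Theorem~\ref{thm:level} puts the crowd test in the required class. Consider any sequence of means in $\Theta_d(\theta)$, relabeled and translated so that $\mu_1=b_d+\theta$ and $\mu_j\le0$ for $j>1$. Then $R=\max_{j>1}X_j$ is at most $b_d+o_{\P}(1)$.

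Choose $y_d$ with $\sum_{j>1}\P(X_j>y_d)=1/b_d$, so that $\P(R>y_d)\to0$. Along those $d$ with $y_d\le b_d/2$, clause (i) verifies the best with probability tending to one. Along the others, the inequality $\lambda(x)>x$ gives
$$\sum_{j>1}\P(X_j>y_d-\eps)\ \ge\ b_d^{-1}e^{\eps(b_d/2-\eps)}\ \longrightarrow\ \infty.$$
By Chebyshev's inequality, the $M$ largest rivals then lie in $(y_d-\eps,y_d]$ with probability tending to one. On that event clause (ii) applies whenever $X_1-R>t+\eps$. The lower limit of the power is therefore at least $\Phi(\theta-t-\eps)$. Let $M\to\infty$ and then $t\downarrow t_k$.

\emph{Impossibility.} Take any sequence of procedures in the class. Work at $\mu=\mu^\circ$, and form $\psi^*$ by Lemma~\ref{lem:rearrange} with $I=\{1\}$. Let $w$ attain the maximum defining $H_k(t_k)$. We have $w\ge-t_k/2\ge-\theta$ (Appendix~\ref{apx:facts}), so $m=b_d-w$ lies in $[0,\mu_1]$ for large $d$.

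Let $\nu^j$ be $\mu$ with entries $1$ and $j$ both replaced by $m$. Then $\E_{\nu^j}\psi^*\le a_d$, where $a_d=\alpha$ for $k=0$ and $a_d=\alpha\,\P_{\nu^j}(1\text{ wins})$ for $k=1$. The last probability does not depend on $j$ and tends to $(1-\Phi(w)^2)/2$. In both cases, the choice of $w$ gives
$$a_d\to\Phi(w)\bP(w+t_k).$$

Fix $\eta>0$, and let $N$ count the rivals above $y=b_d-\eta$. Then $\E N\to\infty$ and $\mathrm{Var}(N)\le\E N$. Define
$$g(x)=\E[\psi^*\mid X_1=x],\qquad\bar g(x)=\frac1{d-1}\sum_{j>1}\E[\psi^*\mid X_1=x,\ X_j=y].$$
We use the monotonicity of $\psi^*$ in $X_j$ twice. Above $y$ it gives
$$\bar g(x)\ \ge\ \frac{\E[\psi^*N\mid X_1=x]}{\E N}\ \ge\ g(x)-(\E N)^{-1/2}.$$
Below $y$, after averaging over the nulls $\nu^j$, it gives
$$a_d\ \ge\ \Phi(w-\eta)\,\E\bar g(m+Z).$$
Letting $d\to\infty$ and then $\eta\downarrow0$, we obtain $\limsup\E g(m+Z)\le\bP(w+t_k)$. The procedure's power is $\E g(\mu_1+Z)$, and $\mu_1-m=\theta+w\ge0$. By the Neyman--Pearson lemma, its upper limit is at most $\Phi(\theta+w-(w+t_k))=\Phi(\theta-t_k)$.
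\end{proof}

The idea that an extreme draw from an inferior variable can pass for a draw from the best also underlies the bandit bounds of \citet{SJR}. Here it yields exact constants, and with them the sharpness of Theorem~\ref{thm:winner}.

\begin{corollary}\label{cor:sharp}
Let $\alpha\le0.08$ and $c>c_\alpha$. The ratio $\E_\mu[1-\psi]/\P_\mu(G\le c)$ has infimum zero over dimensions, means and valid level-$\alpha$ procedures for the winner. For selective procedures, the same holds when $c>t_1/\sqrt2$.
\end{corollary}

\begin{proof}
At $\mu^\circ$, Theorem~\ref{thm:minimax} makes the ratio approach $\Phi(t_k-\theta)/\Phi(\sqrt2\,c-\theta)$. When $\sqrt2\,c>t_k$, this tends to zero as $\theta\to\infty$.
\end{proof}

\section{Limits for Top-$K$ Methods}\label{sec:topk}

\subsection{Sets and Ordered Rankings}

A claim about the top $K$ can have crowds on both sides of a comparison. This does not lower the threshold. We return to arbitrary variances.

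\begin{theorem}\label{thm:topk}
Let $\psi$ satisfy \eqref{eq:size} for a claim $\cC$, with $0<a<1/4$. Let $0\le c<c_a$, and define $r$ by \eqref{eq:r}. For every $d$, all variances and every $\mu$,
$$\E_\mu[1-\psi]\ \ge\ \kappa\,(1-r)^2\,\P_\mu(G\le c),$$
where $\kappa=1/8$ for a top-$K$ set, and $\kappa=1/32$ for an ordered ranking or any other claim.
\end{theorem}

\begin{proof}
First suppose $\cC\subseteq I\times J$ for a partition of $[d]$, as is the case for a top-$K$ set. Starting from the events $\{T_{ij}\le c\}$, apply Lemma~\ref{lem:prune} on $I$ and then on $J$, with $\ell=3/2$. The second application only shrinks the events, so both conditional bounds hold afterwards. If $N$ counts the resulting events, then
$$\E N\ \ge\ (1-e^{-3/2})^2\,\P(G\le c)\ \ge\ 0.6\,\P(G\le c).$$
Expand $\E N^2$ over ordered pairs of events. Identical events contribute $\E N$. Distinct events with the same $i$ are independent given $X_i$, and contribute at most $\ell\,\E N$. The same is true for those sharing $j$. All remaining pairs are independent. Hence $\E N^2\le4\E N+(\E N)^2$.

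Lemma~\ref{lem:local} and the Cauchy--Schwarz inequality give
$$(1-r)\E N\ \le\ \E[(1-\psi^*)N]\ \le\ \big(\E[1-\psi]\cdot\E N^2\big)^{1/2}.$$
Therefore
$$\E[1-\psi]\ \ge\ (1-r)^2\frac{\E N}{4+\E N}\ \ge\ (1-r)^2\,\frac{0.6}{4.6}\,\P(G\le c)\ \ge\ \frac{(1-r)^2}{8}\,\P(G\le c).$$

For a general claim, assign each index to $I$ or $J$ by a fair coin. Any given pair of $\cC$ falls in $I\times J$ with probability $1/4$. So for some partition, the probability that $T_{ij}\le c$ for a pair in $\cC'=\cC\cap(I\times J)$ is at least $\P(G\le c)/4$. Since $\psi$ also satisfies \eqref{eq:size} for $\cC'$, the first part applies.
\end{proof}

Both kinds of claim include the case $K=1$. By Corollary~\ref{cor:sharp}, the threshold $c_a$ in Theorem~\ref{thm:topk} cannot be raised when $a\le0.08$.

\subsection{From Power Zero to Power One}

For the winner, the noise in $X_1$ smooths out the difference between critical values. With two crowds, nothing does.

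\begin{corollary}\label{cor:zeroone}
Let $\alpha<1/4$ and $d=2K$, with unit variances. Let $K$ of the means equal $2b_K+\theta$ and the rest equal zero, where $\theta>0$ is fixed and $K\to\infty$.
\begin{enumerate}
\item[(a)] If $\theta<\sqrt2\,z_{\alpha/2}$, the top-$K$ set test of \citet{GFH} has power tending to zero.
\item[(b)] If $\theta>t_2$, a crowd test that is selective at level $\alpha$ has power tending to one.
\item[(c)] If $\theta<2z_{\sqrt{\alpha/2}}$, no sequence of selective level-$\alpha$ procedures has power tending to one.
\end{enumerate}
\end{corollary}

\begin{proof}
The smallest observation in the upper group is $b_K+\theta+o_{\P}(1)$. Each of the $M$ largest in the lower group is $b_K+o_{\P}(1)$. Thus $G\to\theta/\sqrt2$ in probability, giving (a). For (b), choose $t\in(t_2,\theta)$ and then $M$ with $H_2(t)+1/M\le\alpha$ and $t+1/M<\theta$. Clause (ii) announces the true set with probability tending to one. For (c), apply Theorem~\ref{thm:topk} with $a=\alpha/2$ and $\theta/\sqrt2<c<c_{\alpha/2}$.
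\end{proof}

At $\alpha=0.05$, parts (a) and (b) both hold for every $\theta\in[2.04,2.77]$. Part (c) shows that the left endpoint cannot be lowered to $2.00$.

\section{Numerical Comparison}\label{sec:numbers}

Table~\ref{tab:values} evaluates the critical values above. The entry $t_1/\sqrt2$ comes from a one-dimensional numerical maximization, and the rest are scaled normal quantiles. No simulation is involved.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
& \textbf{Critical value} & $\alpha=0.05$ & $\alpha=0.01$\\ \hline
Existing test & $z_{\alpha/2}$ & 1.96 & 2.58\\ \hline
One prespecified comparison & $z_\alpha$ & 1.64 & 2.33\\ \hline
Selective, attained for sets & $t_2/\sqrt2$ & 1.44 & 2.08\\ \hline
Selective, attained for the winner & $t_1/\sqrt2$ & 1.43 & 2.08\\ \hline
Selective, lower bound & $c_{\alpha/2}$ & 1.42 & 2.08\\ \hline
Valid, lower bound, attained for the winner & $c_\alpha$ & 1.07 & 1.81\\ \hline
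\end{tabular}
\caption{Critical values on the scale of $T_{ij}$. Attainment is in the limit $d\to\infty$, with equal variances.}
\label{tab:values}
\end{table}

For example, take $\alpha=0.05$ and the separation at which the min test has limiting worst-case power $50\%$. By Theorem~\ref{thm:minimax}, the best selective procedures reach $77\%$ and the best valid procedures reach $89\%$.

\section{Discussion}

This work bounds the power of every rank verification procedure for independent Gaussians with known variances. For $\alpha\le0.08$, the effective critical value can be lowered from $z_{\alpha/2}$ to $\sqrt2\,z_{\sqrt\alpha}$ and no further. The difference is substantial at conventional levels. For the winner, its cost in sample size vanishes as $\alpha\to0$, uniformly in the dimension.

The crowd test is meant to show what is possible, and we do not propose it as a default. It does not dominate the min test, since without a crowd it demands a lead of $M$. It is not monotone, so the objections of \citet{PW} apply to it. Its asymptotics are also slow, because the top order statistics of a Gaussian sample are spaced on the scale $(\log d)^{-1/2}$. How much of the gain is available at moderate $d$ remains open.

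For selective procedures, Theorem~\ref{thm:minimax} is exact, but we have located the instance-wise threshold only between $c_{\alpha/2}$ and $t_1/\sqrt2$. We have not optimized the multiplicative constants in Theorems~\ref{thm:winner} and~\ref{thm:topk}. Finally, the rearrangement step relies on independence, and our bounds do not cover the correlated setting of \citet{Sood}.

\appendix

\section{Auxiliary Facts}\label{apx:facts}

\textbf{Normal tails.} The hazard $\lambda=\phi/\bP$ satisfies $\lambda(x)>x$ and is increasing and convex on $\R$ \citep{Sampford}. In particular, $\Phi$ and $\bP$ are log-concave. For $x>0$,
$$\frac{x}{\lambda(x)}=\int_0^\infty e^{-s-s^2/(2x^2)}\,ds$$
is increasing. Hence $s\mapsto\log\bP(\sqrt s)$, whose derivative is $-\lambda(\sqrt s)/(2\sqrt s)$, is convex on $[0,\infty)$. This gives $\bP(u)\bP(v)\ge\bP(c/\sqrt2)^2$ whenever $u,v,c\ge0$ and $u^2+v^2=c^2$.

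\medskip
\noindent\textbf{The functions $H_k$.} The product $\Phi(w)\bP(w+t)$ is log-concave in $w$ and symmetric about $-t/2$, which gives the formula for $H_0$. The function maximized in $H_1$ equals
$$\frac{2\Phi(w)}{1+\Phi(w)}\cdot\frac{\bP(w+t)}{\bP(w)}.$$
It is strictly decreasing in $t$. It tends to zero as $|w|\to\infty$, uniformly for $t$ bounded away from zero. So the maximum is attained, and $H_1$ is continuous and strictly decreasing. The display shows that $H_1(t)\to1$ as $t\downarrow0$. The proof of Theorem~\ref{thm:level} shows that $H_1\le H_2$, so $H_1(t)\to0$ as $t\to\infty$. Both $\Phi(w)\bP(w+t)$ and $1/(1-\Phi(w)^2)$ are strictly increasing on $w<-t/2$. Every maximizer in $H_0$ or $H_1$ is therefore at least $-t/2$.

\medskip
\noindent\textbf{Exactly one success.} Suppose independent trials have success probabilities at most $\bar p$, where $\bar p\ge1/2$. Then exactly one succeeds with probability at most $\bar p$. To see this by induction, let $P_0$ and $P_1\le\bar p$ be the probabilities of zero and one successes so far. A further trial with probability $p$ changes $P_1$ to $(1-p)P_1+pP_0$. If $p\ge1/2$, this is at most $p(P_0+P_1)\le\bar p$. If $p<1/2$, it is at most $p+(1-2p)P_1\le p+(1-2p)\bar p\le\bar p$.

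\end{document}
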